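# On Problems Dual to Unification: Fixed Points in the Term-Rewriting Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fixed Point problem (FP) asks whether a substitution leaves some non-ground term unchanged modulo an equational theory, that is, whether a loop has a conserved quantity. We prove three results.

(i) Modulo a finite subterm-convergent term rewriting system, the fixed points of a substitution form a finitely generated algebra with computable generators. For each fixed system, FP is decidable in polynomial time, although the smallest solution can have doubly exponential size.

(ii) FP remains decidable when such a system is combined, over disjoint signatures, with associative-commutative operators and with the equational theories of linear arithmetic over $\mathbb Z$, $\mathbb Q$ or $\mathbb Z/m$. This follows from a general combination theorem that computes all periodic points.

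(iii) For finite, convergent, forward-closed systems given as input, FP is decidable for strings and undecidable for terms.

*Keywords:* unification, fixed point problem, loop invariants, subterm-convergent systems, combination of theories, forward closure.

## Introduction

In unification the terms are given and a substitution is sought. Akçam, Cornell, Hono, Narendran and Pulver [1] study problems in which these roles are exchanged. Their motivating example is the Fixed Point problem: the body of a loop is a substitution $\theta$, and one seeks an expression $t$ with $\theta(t)\approx_E t$.

The results of [1] concern strings, which correspond to loops with one variable and unary operations. There FP is undecidable for convergent systems and polynomial for *dwindling* ones, while the related Common Term problem is undecidable even for dwindling systems. Dwindling systems are the unary case of the *subterm-convergent* systems, which describe pairs, lists, encryption and signatures [2]. The cases of terms and of forward-closed string systems are left open in [1]. Its opening example, a loop in linear arithmetic, also lies outside the string setting.

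We solve FP for all subterm-convergent systems, alone or combined with linear arithmetic, and we settle the forward-closed case. Table 1 gives an overview, with the new results boxed.

| Finite convergent systems | Strings | Terms |
|---|---|---|
| Dwindling / subterm-convergent | P [1] | $\boxed{\text{decidable; P for each fixed system}}$ |
| The same, with disjoint linear arithmetic and AC operators | n/a | $\boxed{\text{decidable}}$ |
| Forward-closed | $\boxed{\text{decidable}}$ | $\boxed{\text{undecidable}}$ |
| Arbitrary | undecidable [1] | undecidable [1] |

*Table 1. The Fixed Point problem.*

The string algorithm of [1] builds a solution letter by letter and relies on a polynomial bound on its length. For terms there is no such bound, even with sharing of subterms (Section 1.3). We instead compute all equalities that eventually hold between intermediate values of the loop, without running it.

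The closest earlier work besides [1] is the following. Thiemann, Giesl and Schneider-Kamp [3] decide whether two *given* terms become syntactically equal under iteration of a substitution. Gulwani and Tiwari [4] check *given* equality assertions over linear arithmetic with uninterpreted functions. In FP the term is unknown and its shape is unrestricted. Finite generation of fixed points is classical for free monoids [5] and for automorphisms of free groups [6]. Borrowed techniques are credited where they are used.

## Notation and Preliminaries

We follow [7] for term rewriting. Let $E$ be an equational theory over a signature $\Sigma$, and let $X$ be a finite non-empty set of variables. We write $F=T(\Sigma,X)/{\approx_E}$ for the free algebra. An element is *ground* if it is the class of a ground term. The subalgebra generated by $G$ is $\langle G\rangle$; it contains all ground elements. Signatures are finite, except that rational vector spaces have one symbol for each scalar.

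A substitution $\theta=\{x\mapsto t_x\mid x\in X\}$, with $t_x\in T(\Sigma,X)$, is an endomorphism of $F$. Its fixed points and its periodic points form subalgebras:
$$\mathrm{Fix}(\theta)=\{t\mid\theta(t)=t\},\qquad \mathrm{Per}(\theta)=\{t\mid \theta^k(t)=t\text{ for some }k\ge1\}.$$
When $E$ is given by a convergent system, we identify elements of $F$ with normal forms. Thus $\theta(t)$ denotes a normal form.

A finite convergent system is:

- *subterm-convergent* if each right-hand side is a proper subterm of its left-hand side or an irreducible ground term. The signature may also contain free symbols, which occur in no rule.
- *forward-closed* if every reducible term whose proper subterms are irreducible reaches its normal form in one step.

The second definition is the characterization from [8], where these systems are shown to have the finite variant property. Subterm-convergent systems are forward-closed.

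The *additive* theories are those of modules over $\mathbb Z$, $\mathbb Q$ or $\mathbb Z/m$ with $m\geq2$, and those of an associative-commutative (AC) operator with or without a unit. Exclusive or is the case $\mathbb Z/2$. By linear arithmetic we mean a module theory, with $1$ treated as a free constant. There is no order relation.

As in [1], the string $gh$ stands for $h(g(x))$, and $\lambda$ is the empty string.

## Motivation and Problem Statements

### Fixed Point Problem (FP)

**Input:** A substitution $\theta$ on $X$ and an equational theory $E$.

**Question:** Does $\mathrm{Fix}(\theta)$ contain a non-ground element?

We read "non-ground" modulo $E$, so $x-x$ is not a solution. All variables of the loop belong to $X$. A read-only parameter that should not count as a solution can be declared a free constant.

*Example 1.* Take linear arithmetic with a free symbol $f$, and let
$$\theta=\{x\mapsto x+1,\ \ y\mapsto y+f(x)-f(x+2)\}.$$
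Then $y+f(x)+f(x+1)$ is a fixed point. It uses the term $f(x+1)$, which does not occur in the loop body.

*Example 2.* In the same theory, let $\theta$ exchange $x$ and $y$. Every $f^k(x)+f^k(y)$ is fixed. A finite set of fixed points generates only linear combinations of its members, of $1$, and of terms $f(t)$ with $t$ fixed. For large $k$ none of these has $f^k(x)$ as a summand. So $\mathrm{Fix}(\theta)$ is not finitely generated, whereas $\mathrm{Per}(\theta)=\langle x,y\rangle$.

For combinations of theories we therefore solve the following problem first.

### Periodic Point Problem

**Input:** A substitution $\theta$ on $X$ and an equational theory $E$.

**Output:** A finite set $G$ with $\mathrm{Per}(\theta)=\langle G\rangle$.

## 1. Fixed Point Problem for Subterm-Convergent Systems

Let $R$ be subterm-convergent. Let $P$ be a finite subterm-closed set of terms that contains $X$, the terms $t_x$, and the ground right-hand sides of $R$. Unless stated otherwise, $P$ is the least such set. Put
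$$n=|P|,\qquad O=\{\theta^k(p)\mid p\in P,\ k\ge0\}\subseteq F .$$
The set $O$ consists of the intermediate values of the loop. It is closed under $\theta$.

### 1.1. Finite Generation

Call a normal form $f(s_1,\dots,s_m)$ *rigid* if $f(\theta(s_1),\dots,\theta(s_m))$ is irreducible. The first lemma is a locality property of the kind used in protocol analysis [2, 9].

**Lemma 1.1.** *The set $O$ is closed under subterms. For each normal form $t$, every subterm of $\theta(t)$ either lies in $O$ or equals $\theta(s)$ for a rigid subterm $s$ of $t$.*

*Proof.* Let $v_1,\dots,v_m$ be irreducible. The normal form of $f(v_1,\dots,v_m)$ is that term itself, a subterm of some $v_a$, or a ground right-hand side. In the last case all its subterms are in $O$.

The first claim follows by induction on $k$ and then on $p$, using $\theta^{k+1}(x)=\theta^k(t_x)$. The second follows by induction on $t$, starting from $\theta(x)\in O$. ∎

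**Lemma 1.2.** *If $t\in\mathrm{Per}(\theta)\setminus O$, then $t=f(t_1,\dots,t_m)$, and for every $k$ the normal form $\theta^k(t)$ is the term $f(\theta^k(t_1),\dots,\theta^k(t_m))$.*

*Proof.* Let $\Omega$ be the orbit of $t$. It is finite, disjoint from $O$, and satisfies $\theta(\Omega)=\Omega$. Let $S$ be the finite set of subterms of members of $\Omega$ that lie outside $O$.

By Lemma 1.1, each $s\in S$ equals $\theta(s')$ for a rigid subterm $s'$ of a member of $\Omega$. Since $\theta(O)\subseteq O$, we have $s'\in S$. So the images of the rigid members of $S$ cover $S$. By counting, every member of $S$ is rigid. In particular, every $\theta^k(t)$ is rigid, and the claim follows by induction on $k$. ∎

**Theorem 1.3.** *Modulo a subterm-convergent system:*

1. *$\mathrm{Fix}(\theta)$ is generated by $\mathrm{Fix}(\theta)\cap O$, which has at most $n$ elements.*
2. *$\mathrm{Per}(\theta)$ is generated by the finite set $\mathrm{Per}(\theta)\cap O$.*
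3. *Let $\theta_1,\dots,\theta_r$ be substitutions with associated sets $O_1,\dots,O_r$. Their common fixed points are generated by those members of $\bigcup_j(\mathrm{Fix}(\theta_j)\cap O_j)$ that all of them fix.*

*Proof.* The set $O$ is a union of $n$ forward orbits. Each contains at most one fixed point and finitely many periodic points. By Lemma 1.2, if $\theta^k(t)=t$ with $k\geq 1$ and $t\notin O$, then $\theta^k$ fixes the arguments of $t$. All three claims follow by induction on $t$. ∎

### 1.2. A Polynomial-Time Algorithm

It remains to find the orbits that become stationary. A *node* is a pair $(p,i)\in P\times\mathbb Z$, and $i$ is its *time*. Define
$$(p,i)\equiv(q,j)\iff \theta^{k+i}(p)=\theta^{k+j}(q)\ \text{ for all large }k .$$
A single $k$ suffices, because equalities are preserved by $\theta$. We compute $\equiv$ by a version of congruence closure [10] and equality saturation [11] that treats all times at once.

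Given an equivalence $\sim$ on nodes, a *match* of a term $l$ is a map $\mu$ from the positions of $l$ to nodes such that:

- if $l$ has the function symbol $f$ at position $u$, then $\mu(u)$ has the form $(f(p_1,\dots,p_m),i)$, and $\mu(ua)\sim(p_a,i)$ for $1\le a\le m$;
- if $l$ has the same variable at $u$ and $u'$, then $\mu(u)\sim\mu(u')$.

From now on, $\sim$ is the least equivalence closed under the following rules.

- **(S)** $(x,i+1)\sim(t_x,i)$.
- **(C)** If $(p_a,i)\sim(q_a,j)$ for all $a$, then $(f(\bar p),i)\sim(f(\bar q),j)$, provided both terms are in $P$.
- **(R)** Let $l\to r$ be in $R$ and let $\mu$ be a match of $l$. If $r$ is a subterm of $l$, at a position $u$ fixed in advance, then $\mu(\varepsilon)\sim\mu(u)$. Otherwise $\mu(\varepsilon)\sim(r,j)$ for all $j$.

The rules are invariant under shifting all times by the same amount, and therefore so is $\sim$.

Let $P_0\subseteq P$ be the least set with two closure properties. It contains $f(\bar p)\in P$ whenever it contains all the $p_a$. It contains $p$ whenever it contains some $q$ with $(p,i)\sim(q,j)$ for some $i,j$.

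**Lemma 1.4.** *The relations $\sim$ and $\equiv$ coincide. Moreover, $p\in P_0$ if and only if $\theta^k(p)$ is ground for large $k$.*

*Proof.* The relation $\equiv$ is clearly closed under (S) and (C). For (R), assign to each node $(p,i)$ involved the value $\theta^{k+i}(p)$, with $k$ so large that the finitely many premises become equalities. The values at the variable positions define a substitution $\sigma$, and $\mu(u)$ has value $\sigma(l|_u)$. Since $\sigma(l)=\sigma(r)$ in $F$, the conclusion holds. Hence ${\sim}\subseteq{\equiv}$.

For the converse, define when a node $\nu$ *represents* a term:

- $\nu$ represents $x$ if $\nu\sim(x,0)$;
- $\nu$ represents $f(s_1,\dots,s_m)$ if $\nu\sim(f(p_1,\dots,p_m),i)$ for a node such that each $(p_a,i)$ represents $s_a$.

We need three facts.

(a) *Nodes that represent the same term are equivalent.* This follows by induction on the term, using (C).

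(b) *If $\nu$ represents $s$ and $s\to_R s'$, then $\nu$ represents $s'$.* By induction it suffices to treat a root step $\sigma(l)\to\sigma(r)$. Unfolding the definition along $l$ gives nodes $\mu(u)$ that represent $\sigma(l|_u)$, with $\mu(\varepsilon)\sim\nu$. By (a), they form a match. Now apply (R), noting that a ground $r$ is represented by $(r,0)$.

(c) *For $k\ge0$, the node $(p,k)$ represents the normal form $\theta^k(p)$.* By (S) and induction on $k$ and $p$, it represents the term obtained by applying the substitution $k$ times without rewriting. Now use (b).

If $\theta^{k+i}(p)=\theta^{k+j}(q)$, then (a) and (c) give $(p,k+i)\sim(q,k+j)$. Shifting gives $(p,i)\sim(q,j)$.

Finally, the set of eventually ground terms in $P$ has both closure properties, so it contains $P_0$. Conversely, induction on a ground term $s$ shows that $p\in P_0$ whenever some $(p,i)$ represents $s$. Apply (c). ∎

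**Theorem 1.5.** *Let $R$ be subterm-convergent, and let $\rho\ge2$ bound the number of positions in its left-hand sides. Then $\equiv$ can be computed, and FP decided, in time $n^{\rho}$ times a polynomial in the size of the input. The generating sets of Theorem 1.3 are computable.*

*Proof.* **Representation.** A shift-invariant equivalence on nodes is described by a partition of $P$ into *blocks*, a *period* $m\ge0$ for each block, and an *offset* $o_p$ for each term. Two nodes $(p,i)$ and $(q,j)$ are equivalent exactly when $p$ and $q$ share a block and
$$i+o_p\equiv j+o_q\pmod m .$$
Congruence modulo $0$ means equality. (Compare the offsets in [12].) We store offsets modulo $m$ when $m>0$, and otherwise normalize one offset in the block to $0$. We start with singleton blocks of period $0$.

**Updates.** A *scheme* is an instance of (S), (C) or (R) in which the terms have been chosen but the times are unknown. There are at most $n+n^2+|R|n^\rho$ schemes, each with at most $\rho+1$ unknowns. We regard (S) as having two unknowns and the premise $i-j=1$.

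Each premise either fails because its terms lie in different blocks, or prescribes the difference of two unknowns modulo a period. The conclusion has the form $(p,i)\sim(q,j)$. Over all solutions of the premises, the values of $i-j$ form the empty set or a coset $\delta+g\mathbb Z$. This set is computable in polynomial time by integer linear algebra [13].

All these conclusions are added at once.

- If $p$ and $q$ share a block of period $m$, its period becomes $\gcd(m,g,\delta+o_p-o_q)$.
- If their blocks differ and have periods $m$ and $m'$, we translate the offsets of one block so that $o_q=\delta+o_p$. We then merge the blocks, with period $\gcd(m,m',g)$.

When no scheme changes the relation, it equals $\sim$.

**Size of the numbers.** Let $D\ge1$ bound the offset differences within blocks of period $0$. Let $M$ be the least common multiple of all non-zero periods seen so far. Initially $D=M=1$.

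In a solvable scheme, join two unknowns if they occur together in a premise with modulus $0$. If $i$ and $j$ are connected, then $g=0$ and $|\delta|\le\rho D$. Otherwise, adding $M$ to all unknowns in the component of $i$ preserves the premises, so $g$ is a non-zero divisor of $M$.

Thus an update yields a non-zero period dividing $M$, unless $g=0$ and the blocks involved have period $0$. In that exceptional case there are two possibilities. Either two blocks of period $0$ merge, and $D$ grows by a factor of at most $\rho+2$. Or one such block acquires a non-zero period of at most $(\rho+1)D$.

Each exceptional update lowers the number of blocks of period $0$, so there are at most $n$ of them. Throughout the computation, therefore,
$$D\le(\rho+2)^n,\qquad M\le(\rho+2)^{n^2}.$$

**Number of updates.** Each update merges blocks, makes a period non-zero, or replaces a non-zero period by a proper divisor. There are at most $n(2+\log_2M)$ updates. This proves the time bound for $\equiv$.

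The orbit of $p$ reaches a fixed point exactly when its block has period $1$. By Theorem 1.3 and Lemma 1.4, FP has a solution exactly when some such $p$ lies outside $P_0$. The set $P_0$ is found by marking. To write out the generators, iterate $\theta$ on each $p$ of non-zero period until a value repeats. ∎

By Theorem 1.3(3), we can also compute all quantities conserved by every branch of a loop with several branches. We claim no polynomial bound for that problem.

### 1.3. Size of the Solutions

**Proposition 1.6.** *For one fixed subterm-convergent system there are solvable instances of FP, of size $O(m^3)$, in which every irreducible solution has at least $2^{2^m}$ symbols and at least $2^m$ distinct subterms.*

*Proof.* Take the rules
$$\mathsf{fst}([u,v])\to u,\qquad \mathsf{snd}([u,v])\to v,\qquad \mathsf{sel}([u,v],w,w')\to w .$$
We use pointer doubling. Put $\pi_i(t)=\mathsf{fst}(\mathsf{snd}^i(t))$, $u_0=z$ and $u_{i+1}=\pi_i(u_i)$. Define
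$$\theta(z)=[u_0,[u_1,\dots,[u_m,\mathsf{nil}]\dots]],\qquad \theta(y)=\mathsf{sel}(u_m,y,y).$$
Write $z_k=\theta^k(z)$, so that $\pi_i(z_k)=\theta^{k-1}(u_i)$ for $k\ge1$.

We claim that $\theta^k(u_i)$ is not a pair for $k<2^i$, and equals $z_{k+1-2^i}$ for $k\ge2^i-1$. This is clear for $i=0$. Assume it for $i$. If $k<2^i$, then $\pi_i(\theta^k(u_i))$ is irreducible and is not a pair. If $k\ge2^i$, then $\theta^k(u_{i+1})=\theta^{k-2^i}(u_i)$. The claim for $i+1$ follows.

So the number of occurrences of $y$ in $\theta^k(y)$ doubles for $2^m$ steps, and $y^*=\theta^{2^m}(y)$ is fixed. Now let $p\ne\mathsf{nil}$ be a term of $P$ that does not contain $y$. For large $k$, the term $\theta^k(p)$ contains $z_{k-c}$ for a constant $c$, and so grows without bound. Hence $y^*$ is the only non-ground fixed point in $O$. By Lemma 1.2, it is a subterm of every solution. ∎

## 2. Fixed Point Problem for Combinations of Theories

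In a combination, each theory sees the values produced by the others as streams of fresh variables. This suggests the following definitions.

A *driven substitution* $\varphi$ acts on variables $Y\sqcup(Z\times\mathbb N)$, where $Y$ and $Z$ are finite. It is arbitrary on $Y$ and satisfies $\varphi(z,k)=(z,k+1)$.

A theory *has supports* if $x\not\approx y$ and each element $t$ of a free algebra lies in $\langle A\rangle$ for a least subset $A$ of the basis. This subset is written $\mathrm{supp}(t)$. For a basis element $a$ we have $\mathrm{supp}(a)=\{a\}$.

**Definition 2.1.** A theory is *iterable* if it has supports and a decidable word problem, and there are algorithms for the following tasks, given a driven substitution $\varphi$.

- **(I1)** Given $s$ and $t$, decide whether $\varphi^k(s)=\varphi^l(t)$ for some $k,l$. Given $s$, decide whether $\varphi^k(s)=\varphi^l(s)$ for some $k\ne l$.
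- **(I2)** Compute a finite set $G$ such that $\mathrm{Per}(\varphi\cup\pi)=\langle G\cup W\rangle$ for every permutation $\pi$ of every finite, possibly empty, set $W$ of new variables.

**Theorem 2.2.** *Let $E$ be the union of iterable theories $E_1,\dots,E_r$ over disjoint signatures $\Sigma_1,\dots,\Sigma_r$. For every substitution $\theta$, the algebra $\mathrm{Per}(\theta)$ is finitely generated, and generators can be computed.*

### 2.1. Proof of the Combination Theorem

We use the standard description of the free algebra of a disjoint union [14, 15]. There is a partition
$$F=X\sqcup F_1\sqcup\dots\sqcup F_r$$
such that, for each $i$, the $\Sigma_i$-reduct of $F$ is the free $E_i$-algebra with basis $A_i=F\setminus F_i$.

The algebra is built in stages, starting from $X$. Each stage adds to $F_i$ the missing elements of the free $E_i$-algebra on the members of $A_i$ already present. The *height* of an element is the stage at which it appears. Equality in $F$ is decidable by recursion on this construction.

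Write $\langle\cdot\rangle_i$ and $\mathrm{supp}_i$ for generation and support in the $\Sigma_i$-reduct. The only *factor* of a variable is the variable itself. The factors of $t\in F_i$ are $t$ and the factors of the members of $\mathrm{supp}_i(t)$, all of which have smaller height. For all $b$ and $i$, the set $\mathrm{supp}_i(b)$ consists of factors of $b$.

Let $P$ consist of $X$ and the subterms of the $t_x$, and define $O$ as before. Order $P$ linearly, with the variables first and each term after its proper subterms. In this section nodes have non-negative times. They are ordered by time, with ties broken by the order of $P$.

The *value* of $(p,k)$ is $\theta^k(p)$. A term of $P$, and each of its nodes, has *type* $i$ if its root is in $\Sigma_i$; variables have no type. A node is *old* if an earlier node has the same value, and *new* otherwise.

If $(p,k)$ is old, then so is $(p,k+1)$, as we see by applying $\theta$. For a variable $x$, the node $(x,0)$ is new and $(x,1)$ is old.

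**Lemma 2.3.** *A new node of type $i$ has its value in $F_i$. For every $i$, the value of any node $\nu$ is a computable $\Sigma_i$-term in the values of the new nodes $\nu'\le\nu$ that are not of type $i$.*

*Proof.* Use induction on $\nu$. The second claim is inherited from an earlier node if $\nu$ is old. It is trivial if $\nu$ is new and not of type $i$.

Let $\nu$ be new of type $i$. By induction on its arguments, its value is a $\Sigma_i$-term in the values of earlier new nodes not of type $i$. These values belong to the basis $A_i$. If the value of $\nu$ were in $A_i$, it would be one of them, and $\nu$ would be old. ∎

Let $N_i\subseteq A_i$ be the set of values of new nodes not of type $i$, and put $B_i=\langle N_i\rangle_i$. The lemma gives $O\subseteq B_i$. It follows that $\theta(B_i)\subseteq B_i$, that $O\cap A_i=N_i$, and that $O$ is closed under factors.

**Describing $\theta$ on $B_i$.** For $K\ge1$, let $U_K=\{p\mid (p,K)\text{ is new}\}$. These sets are computable and decrease to a limit $U$. We must recognize when the limit has been reached.

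Fix $K$ and $i$. Let $Z$ consist of the members of $U_K$ not of type $i$. Let $Y$ consist of the new nodes $(q,k)$, not of type $i$, with $q\notin U_K$; all of these have $k<K$. Regard the nodes in $V=Y\sqcup(Z\times\mathbb N)$ as variables. Let $\eta$ be the homomorphism from the free $E_i$-algebra on $V$ to $F$ that sends each variable to its value.

For each node $\nu$ of time at most $K$, Lemma 2.3 provides a term $[\nu]$, in variables $\le\nu$, whose image under $\eta$ is the value of $\nu$. Define a driven substitution $\varphi_i$ by
$$\varphi_i(q,k)=[(q,k+1)]\qquad\text{for }(q,k)\in Y.$$
Then $\eta\varphi_i=\theta\eta$. Call $\varphi_i^k([(p,0)])$ the *$i$-formal value* of $(p,k)$. Its image under $\eta$ is the value of $(p,k)$. By induction on $k$, it is a term in variables $\le(p,k)$.

**Lemma 2.4.** *We have $U_K\ne U$ if and only if, for some $i$, two distinct nodes with terms in $U_K$ have the same $i$-formal value.*

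*Proof.* Two such nodes have the same value, so the later one is old. This proves the "if" part.

Conversely, let $\nu=(p,k)$ be the first old node with $p\in U_K$. Then $k>K$, and $p$ has a type $i$. The node $\nu$ is not in $V$, and all variables below $\nu$ are new nodes. Their values are distinct elements of $A_i$, so $\eta$ is injective on the subalgebra they generate. Consequently, nodes $\le\nu$ with equal values have equal $i$-formal values.

Call a pair of nodes with equal $i$-formal values a *link* from the later node to the earlier one. Choose a link from $\nu$, and one from $(q,K)$ for each $q\notin U_K$. Applying $\varphi_i$ shifts these links to all later times.

Start at $(p,k')$ and follow the shifted links for at most $|P|$ steps, with $k'$ so large that all times remain at least $K$. If a step reaches a node whose term is in $U_K$, we are done. Otherwise some term is visited twice, at times differing by $d>0$. The common formal value is then fixed by $\varphi_i^d$. Hence $(p,k')$ and $(p,k'+d)$ have the same formal value. ∎

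By (I1), the condition in Lemma 2.4 is decidable. Trying $K=1,2,\dots$, we find a $K$ with $U_K=U$. For this $K$, the map $\eta$ is an isomorphism onto $B_i$ that carries $\varphi_i$ to $\theta|_{B_i}$. Let $G_i\subseteq\mathrm{Per}(\theta)$ be the image of the set supplied by (I2). We show that these sets together generate $\mathrm{Per}(\theta)$.

Call $s$ *rigid* if $s$ and $\theta(s)$ lie in the same $F_i$.

**Lemma 2.5.** *Let $t\in\mathrm{Per}(\theta)\setminus O$ have orbit $\Omega$. Let $S$ be the set of factors of members of $\Omega$ that lie outside $O$. Then $\theta$ permutes $S$, and all members of $S$ are rigid. In particular, $\Omega$ lies in a single $F_i$.*

*Proof.* We first show, by induction on the height of $s$, that each factor of $\theta(s)$ is in $O$ or is the image of a rigid factor of $s$. This holds for variables, since $O$ is closed under factors.

Let $s\in F_i$ have support $\{a_1,\dots,a_m\}$. Then $\mathrm{supp}_i(\theta(s))\subseteq\bigcup_j\mathrm{supp}_i(\theta(a_j))$, so this support consists of factors of the $\theta(a_j)$. If $\theta(s)\in A_i$, it is itself such a factor. Otherwise $s$ is rigid, and all factors of $\theta(s)$ other than $\theta(s)$ are factors of the $\theta(a_j)$. This completes the induction.

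As in Lemma 1.2, the images of the rigid members of $S$ now cover the finite set $S$, and the lemma follows. ∎

*Proof of Theorem 2.2.* Let $t$ be periodic with orbit $\Omega$. We show that $t\in\langle G_1\cup\dots\cup G_r\rangle$ by induction on the largest height in $\Omega$.

If $t\in O$, then $t\in B_1$, and so $t\in\langle G_1\rangle_1$.

Otherwise $\Omega\subseteq F_i$ for some $i$. Put
$$W=\Big(\bigcup_{c\in\Omega}\mathrm{supp}_i(c)\Big)\setminus O .$$
Then $\Omega\subseteq\langle N_i\cup W\rangle_i$, and hence $\Omega=\theta(\Omega)\subseteq\langle N_i\cup\theta(W)\rangle_i$. The members of $W$ are rigid by Lemma 2.5, so $\theta(W)\subseteq A_i$. Minimality of supports gives $W\subseteq\theta(W)$. Thus $\theta$ permutes the finite set $W$.

On the free algebra $\langle N_i\cup W\rangle_i$, the map $\theta$ therefore has the form $\varphi_i\cup\pi$. By (I2), $t\in\langle G_i\cup W\rangle_i$. The members of $W$ are periodic, and their orbits lie in $W$, where the largest height is smaller. The induction hypothesis applies to them. ∎

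### 2.2. Iterable Theories

**Theorem 2.6.** *Subterm-convergent theories and additive theories are iterable.*

*Proof.* In each case the word problem is decidable, and the support of an element is the set of variables in its normal form.

**Subterm-convergent theories.** Add a free unary symbol $\mathsf s$, and replace the variable $(z,k)$ by $\mathsf s^k(z)$. This translation is injective, preserves irreducibility, and has a subterm-closed image. It turns $\varphi$ into an ordinary substitution $\theta$ with $z\mapsto\mathsf s(z)$.

For (I1), add the given terms and their subterms to $P$, and apply Theorem 1.5. Two orbits meet exactly when their terms share a block. An orbit repeats exactly when its period is non-zero.

For (I2), let $G$ correspond to $\mathrm{Per}(\theta)\cap O$. Adjoining $\pi$ enlarges $O$ only by $W$. By Lemma 1.2, a periodic term outside $O\cup W$ has periodic arguments. If it lies in the image of the translation, its root is not $\mathsf s$, because all $\mathsf s^k(z)$ are in $O$. Induction on the term gives (I2).

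**Modules.** For $\mathbb Z$ we compute over $\mathbb Q$. Let $\deg b$ be the largest $k$ such that some $(z,k)$ occurs in $b$, and $-1$ if there is none. Choose $N\geq0$ with $\deg\varphi(y)<N$ for all $y\in Y$. If $\deg b\ge N$, then $\deg\varphi(b)=\deg b+1$.

The module $H_0=\{b\mid\deg b<N\}$ is finite or finite-dimensional. So the descending chain $H_{j+1}=H_0\cap\varphi^{-1}(H_j)$ reaches a computable limit $H$, with $\varphi(H)\subseteq H$. The iterates of any $b\notin H$ have unbounded degree. In particular, $\mathrm{Per}(\varphi)\subseteq H$.

Compute $c$ such that $\varphi$ is injective on $\varphi^c(H)$. Compute also a common period $e$ of all periodic elements. If $H$ is finite, take $e=|H|!$. Over $\mathbb Q$, take the least common multiple of the orders of the roots of unity of degree at most $\dim H$.

For (I2), let $G$ generate $H\cap\ker(\varphi^e-1)$, or the lattice of its integer points in the case of $\mathbb Z$. The variables $W$ contribute an invariant direct summand, all of whose elements are periodic.

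For (I1), the orbit of $s$ repeats exactly when $s\in H$ and $\varphi^{c+e}(s)=\varphi^c(s)$. To decide whether the orbits of $s$ and $t$ meet, distinguish three cases.

- If exactly one of $s,t$ is in $H$, the orbits do not meet.
- If both are in $H$, the orbits meet exactly when one of $\varphi^c(s),\varphi^c(t)$ is an iterate of the other. This is a finite search if $H$ is finite. Otherwise we use the theorem of Kannan and Lipton [16]: for a rational matrix $A$ and rational vectors $u,v$, it is decidable whether $A^ku=v$ for some $k$.
- If neither is in $H$, replace them by iterates of equal degree at least $N$. Then $\varphi^k(s)=\varphi^l(t)$ forces $k=l$. Such a $k$ exists exactly when $s-t\in H$ and $\varphi^c(s-t)=0$.

**AC operators.** The free algebra consists of the non-negative vectors in a free $\mathbb Z$-module, with $0$ omitted if there is no unit. So (I1) is inherited from $\mathbb Z$. For (I2), take the Hilbert basis of the non-negative part of the periodic lattice, which is finite and computable. ∎

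### 2.3. From Periodic Points to Fixed Points

**Theorem 2.7.** *FP is decidable modulo every finite disjoint union of iterable theories of which at least one is additive. In particular, it is decidable modulo the disjoint union of any subterm-convergent theory with finitely many additive theories.*

*Proof.* Let $E_1$ be additive, with operator $+$. This operator is cancellative on $F$.

We first record two facts about ground elements. If $\Sigma$ has no constant, there are none. Otherwise let $\gamma$ send all variables to one constant. Then $t$ is ground exactly when $\gamma(t)=t$, which is decidable. Also, $t$ is ground exactly when none of its factors is a variable. Indeed, the elements without variable factors form a subalgebra, and they are ground by induction on height.

Compute $G$ with $\mathrm{Per}(\theta)=\langle G\rangle$. If all members of $G$ are ground, the answer is no. So assume that $a\in G$ is non-ground.

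*Case 1: every symbol outside $\Sigma_1$ denotes a projection or has a fixed ground value.* Then $F$ is the free $E_1$-algebra on $X$ and finitely many ground elements. FP asks for a solution of a finite linear system over $\mathbb Z$, $\mathbb Q$, $\mathbb Z/m$ or $\mathbb N$, with some $X$-coordinate non-zero. This is decidable.

*Case 2: for some $j\ne1$ and $f\in\Sigma_j$, the element $f(y_1,\dots,y_m)$ is neither ground nor a variable.* We claim that FP has a solution whenever $\mathrm{Per}(\theta)$ is infinite.

First, infinitely many periodic elements are non-ground. This is clear if there are only finitely many ground elements. Otherwise use the elements $a+g$ with $g$ ground. By cancellation they are distinct and are not fixed by $\gamma$.

Second, infinitely many non-ground periodic elements lie outside $F_1$. If not, infinitely many lie in $F_1\subseteq A_j$. Apply $f$ to pairwise disjoint tuples of distinct such elements. The results are periodic and lie in $F_j$. Their supports are non-empty and pairwise disjoint, so the results are non-ground and distinct. This is a contradiction.

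Since $\mathrm{Per}(\theta)\cap O$ is finite, some non-ground periodic $b$ lies outside $O\cup F_1$. By Lemma 2.5, its orbit consists of elements of the basis $A_1$. The sum of this orbit is fixed. It is non-ground because $b$ is in its support. This proves the claim.

If one component is the theory of rational vector spaces, the multiples of $a$ make $\mathrm{Per}(\theta)$ infinite, and the answer is yes. Otherwise $\Sigma$ is finite. Enumerate $\langle G\rangle$ until a non-ground fixed point appears or the set found is closed under all operations. By the claim, one of these must happen.

The last assertion follows from Theorem 2.6, or from Theorem 1.5 if there is no additive component. ∎

When rational arithmetic is present we also obtain all solutions. If $e$ is a common period of the generators, then
$$\mathrm{Fix}(\theta)=\Big\{\tfrac1e\textstyle\sum_{k<e}\theta^k(t)\ \Big|\ t\in\langle G\rangle\Big\}.$$

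## 3. Fixed Point Problem for Forward-Closed Systems

### 3.1. String Rewriting Systems

For strings, FP takes the following form.

**Input:** A string rewriting system $R$ and a non-empty string $\alpha$.

**Question:** Is there a string $W$ with $\alpha W\leftrightarrow_R^*W$?

**Theorem 3.1.** *If $R$ is finite, convergent and forward-closed, the irreducible solutions form an effectively regular language. Hence FP is decidable for these systems.*

*Proof.* Let $\rho\ge1$ bound the lengths of both sides of all rules, and put $C=2\rho$. The irreducible strings form a tree under the prefix order. Let $d$ be its path metric.

If $u$ is irreducible and $a$ is a letter, forward closure implies that $(ua){\downarrow}$ arises by at most one replacement of a suffix. So $d(u,(ua){\downarrow})\le C$. Put $\varphi(u)=(\alpha u){\downarrow}$. Since $\varphi^k(ua)=(\varphi^k(u)a){\downarrow}$, we obtain
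$$d(\varphi^k(u),\varphi^k(v))\le C\,d(u,v)\qquad\text{for all }k\ge0. \tag{$*$}$$

**Step 1: the powers of $\alpha$.** If $\varphi(W)=W$, then $(*)$ gives $d(\varphi^k(\lambda),W)\le C|W|$. So a solution exists only if $\alpha$ has finitely many powers modulo $R$.

This condition is decidable. Normalize $\alpha\alpha\alpha\cdots$ letter by letter, viewing the current string as a stack. Each step reads and changes only the top $\rho$ letters. Either the stack and the position in $\alpha$ eventually repeat, or the height tends to infinity.

In the latter case there are infinitely many moments after which the stack is always higher. Hence there are two moments with the same position in $\alpha$ and the same top $\rho$ letters, such that the second stack is higher than the first and no intermediate stack is lower than the first. Conversely, the computation between any two such moments repeats forever, so the height is unbounded. Simulation therefore detects either case.

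We may now assume that $\alpha$ has finitely many powers. Compute $D=\max_k|\varphi^k(\lambda)|$.

**Step 2: prefixes of a solution move a bounded distance.** Choose $m\ge1$ such that $e=\varphi^m$ is idempotent, and let $\Gamma$ be the image of $e$. Join $y,y'\in\Gamma$ by an edge if $d(\varphi^k(y),\varphi^k(y'))\le C$ for all $k\ge0$. The map $\varphi$ preserves edges and $\varphi^m$ is the identity on $\Gamma$, so $\varphi$ is a graph automorphism. By $(*)$, the map $e$ sends tree neighbours to equal or adjacent vertices. Thus $\Gamma$ is connected, and $d_\Gamma\le d\le C\,d_\Gamma$ on $\Gamma$.

Let $\varphi(W)=W$, and let $u$ be a prefix of $W$ with $|u|>D$. Take a shortest path in $\Gamma$ from $W$ to $e(\lambda)$. Its image under $\varphi$ is a shortest path from $W$ to $\varphi(e(\lambda))$. Both paths leave the subtree rooted at $u$. So they contain vertices $y$ and $y'$, respectively, within tree distance $C$ of $u$.

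We have $d_\Gamma(y,y')\le2C$. The vertex $\varphi(y)$ lies on the second path, at the same distance from $W$ as $y$. Therefore $d_\Gamma(\varphi(y),y')\le2C$, and
$$d(\varphi(u),u)\le d(\varphi(u),\varphi(y))+d(\varphi(y),y')+d(y',u)\le C^2+2C^2+C.$$
For $|u|\le D$, comparison with $\lambda$ gives $d(\varphi(u),u)\le(C+2)D$. So every prefix $u$ of a solution satisfies $d(\varphi(u),u)\le B$, where $B=\max(4C^2,(C+2)D)$.

**Step 3: an automaton.** We track the displacement of prefixes, as Goldstein and Turner do for free groups [17]. After reading $u$, store $u$ and $\varphi(u)$ with their first $\max(0,|u|-B-\rho)$ letters removed. While $d(\varphi(u),u)\le B$, the removed letters agree, the stored strings have bounded length, and they determine the next step.

Reject if the input becomes reducible or the distance exceeds $B$. Accept when the two stored strings are equal. This finite automaton recognizes exactly the irreducible solutions. ∎

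### 3.2. Term Rewriting Systems

**Theorem 3.2.** *FP is undecidable for finite, convergent, forward-closed term rewriting systems given as input. This holds even for the single substitution $\theta=\{x\mapsto\mathsf q(x)\}$ and systems in which $\theta^2$ is the identity.*

We reduce from the Post Correspondence Problem (PCP), adapting its encoding by tree automata with equality constraints [18, Chapter 4]. Let $(g_i,h_i)$ be finitely many pairs of non-empty strings over unary symbols $a,b$. Add a constant $\mathsf e$, unary symbols $\mathsf q$ and $\mathsf{end}$, and a ternary symbol $f$. The system $R$ has the following rules, for all $i$:

$$\begin{aligned}
&(1)& \mathsf q(\mathsf q(w))&\to w\\
&(2)& f(\mathsf q(w),g_i(\mathsf e),h_i(\mathsf e))&\to\mathsf q(f(w,g_i(\mathsf e),h_i(\mathsf e)))\\
&(3)& f(\mathsf q(f(w,u,v)),g_i(u),h_i(v))&\to\mathsf q(f(f(w,u,v),g_i(u),h_i(v)))\\
&(4)& \mathsf{end}(\mathsf q(f(w,u,u)))&\to\mathsf{end}(f(w,u,u)).
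\end{aligned}$$

The marker $\mathsf q$ climbs through a term as long as the term records a sequence of dominoes. It is absorbed at the top if that sequence is a solution.

**Lemma 3.3.** *The system $R$ is convergent and forward-closed.*

*Proof.* Rules (1) and (4) reduce the number of markers. Rules (2) and (3) preserve that number and reduce the total number of $f$-ancestors of markers. So $R$ terminates.

Root overlaps and the self-overlap of (1) give trivial critical pairs. The overlap of (1) into (2) joins at $f(w,g_i(\mathsf e),h_i(\mathsf e))$.

The remaining overlaps put (2) or (3) at the inner $f$ of (3) or (4). They have the form $K[\mathsf q(f(\mathsf q(s),u,v))]$, where $K$ is $f(\square,u',v')$ or $\mathsf{end}(\square)$. The inner step followed by (1) gives $K[f(s,u,v)]$. If the outer step is taken first, we apply the inner step and then the outer rule again, which does not inspect $s$. This gives the same term, after one use of (1) in the case of rule (3). So $R$ is confluent.

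Finally, contracting a redex whose proper subterms are irreducible gives an irreducible term. For (2), the instance of $w$ cannot have root $\mathsf q$, so no redex is created. The other cases are immediate. ∎

*Proof of Theorem 3.2.* Suppose $i_1,\dots,i_k$ solves the PCP instance. Put $t_0=x$ and $u_0=v_0=\mathsf e$, and define
$$u_j=g_{i_j}(u_{j-1}),\qquad v_j=h_{i_j}(v_{j-1}),\qquad t_j=f(t_{j-1},u_j,v_j).$$
The term $\mathsf{end}(t_k)$ is irreducible and non-ground. It is fixed by $\theta$: rules (2) and (3) carry the marker upward, and (4) erases it.

Conversely, let $t$ be an irreducible fixed point that contains $x$. Its *skeleton* is the term obtained by deleting all markers. Neither the substitution nor the rules change the skeleton.

Call a position of the skeleton *open* if the subterm there has the form $f(s,g_i(\mathsf e),h_i(\mathsf e))$ or $f(f(s,u,v),g_i(u),h_i(v))$. Choose an occurrence $\pi_0$ of $x$. Extend it to a maximal chain $\pi_0,\dots,\pi_k$ in which each $\pi_{j+1}$ is open and has first child $\pi_j$. By induction on $j\ge1$, the last two arguments at $\pi_j$ spell the $g$-string and the $h$-string of one non-empty sequence of dominoes.

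Assign each marker to the nearest skeleton position below it, and count the markers assigned to the chain. Substituting $\mathsf q(x)$ for $x$ raises this count by one. Rule (1) preserves its parity. Rules (2) and (3) move a marker from the first child of an open position to that position. These two positions are either both on the chain or both off it, so the count is unchanged.

Since the substituted term rewrites back to $t$, rule (4) must erase a marker assigned to some $\pi_j$ with $j\ge1$. The last two arguments of the skeleton at $\pi_j$ are then equal. So the PCP instance has a solution. ∎

## Conclusion and Future Work

Modulo a subterm-convergent theory, the conserved quantities of a loop have a computable finite generating set. For each fixed theory, the existence of a non-ground one can be tested in polynomial time. With additive theories adjoined over disjoint signatures, the periodic points are still finitely generated and FP is still decidable. Forward closure suffices for decidability in the string case but not in the term case, so the finite variant property alone does not make FP decidable.

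Several questions remain open. We do not know whether the exponent in Theorem 1.5 can be made independent of the system, as it is for dwindling strings in [1]. We treat loops with several branches only for subterm-convergent theories without arithmetic. Left-linear forward-closed systems and non-disjoint combinations, such as Diffie–Hellman exponentiation, are natural next cases.
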